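# THE LARGEST SYMMETRY GROUP OF A SUPERLINEARLY CONVERGENT MIN-MAX ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The second-order min-max algorithm of Polak, Mayne and Higgins is invariant under affine changes of variables. We determine how much more invariance is compatible with local superlinear convergence. The results concern deterministic, affinely invariant methods started from a single point, applied to nondegenerate strongly convex problems in dimension $n\ge2$.

When two or more functions are active at the solution, a new algorithm converges quadratically with unit steps. It is invariant under all projective changes of the variables and all increasing Möbius changes of the function values. No further smooth symmetry is possible, even with unlimited memory and derivatives of any fixed order. When only one function is active, a second-order method that converges on all such problems cannot be invariant under any non-affine change of variables.

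## KEY WORDS

min-max problem, scale invariance, projective transformation, superlinear convergence, lower bound.

## 1. INTRODUCTION

This paper concerns the problem

$$\mathbf P:\quad \min_x\ \psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline m}f^j(x), \tag{1.1}$$

where $x\in\mathbb R^n$, $n\ge2$ and $\underline m\triangleq\{1,\dots,m\}$. Polak, Mayne and Higgins [7] solve **P** by minimizing the maximum of the quadratic Taylor models of the $f^j$. Their motivation was poor scaling. For convex problems, under suitable assumptions, they proved that the algorithm is affinely invariant, eventually accepts unit steps, and converges quadratically. We ask how far the invariance result, Theorem 2.4 of [7], can be improved.

Problem **P** has many more equivalent forms than the affine ones. Let $L$ be a smooth change of variables and $\phi$ a smooth increasing change of values. Since $\phi$ commutes with the maximum, the substitution

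$$f^j\ \longmapsto\ \phi\circ f^j\circ L^{-1} \tag{1.2}$$

only moves the solution from $\hat x$ to $L(\hat x)$. We call $(L,\phi)$ a *symmetry* of a method if it moves the iterates in the same way. A *projective* map has the form $x\mapsto(Ax+b)/(\langle a,x\rangle+d)$, and a *Möbius* map is a projective map of the line.

Consider deterministic, affinely invariant second-order methods that start from one point. Require local superlinear convergence on every nondegenerate strongly convex problem with $m$ functions, $r$ of which are active at the solution. We show that the largest possible set of symmetries is as follows.

| Case | $L$ | $\phi$ |
|---|---|---|
| $m=1$ | affine | affine |
| $m\ge2,\ r=1$ | affine | Möbius |
| $r\ge2$ | projective | Möbius |

Each line is attained by a quadratically convergent method. Thus a kink at the solution permits a symmetry that no variant of Newton's method for a smooth function can have.

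The algorithm of [7] has been extended to semi-infinite and generalized min-max problems [8, 9], and related methods for composite problems are studied in [3]. Work on the invariance of Newton-type methods, such as [5], usually stops at the affine group. The closest earlier work known to us is that of Davidon [1]. He introduced projective changes of variables, which he called collinear scalings, into smooth minimization, and described algorithms invariant under them. Those algorithms update a scaling whose initial value must be transformed along with the problem. Here, as in [7], the method receives only a starting point and must find any scaling from the derivatives. Collinear scalings also underlie Karmarkar's algorithm [6], and invariance under nonlinear changes of values was pursued in [12].

Several of our tools come from elsewhere. The normalization in Section 2 adapts Debreu's idea of a least concave utility function [2]. The bracket computations in Section 4 are those of the Lie–Cartan theory of transformation groups [11], and the maximality of the Möbius group has a topological counterpart in [4]. Linear lower bounds for methods that use only comparisons of values appear in [13]; the methods in our Theorem 4.4 also receive derivatives. We know of no earlier result that identifies the largest symmetry group of a superlinearly convergent min-max method.

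Sections 2 and 3 present the algorithm. Sections 4 and 5 contain the impossibility results, which require no continuity of the method. Section 6 assembles the table. The fast convergence is necessarily local: Corollary 5.2 shows that every non-affine symmetry prevents a second-order method from converging globally on some strongly convex problem.

## 2. THE ALGORITHM (Two or More Functions)

**Assumption 2.1:** The $f^j$ are defined on an open set $\Omega\subset\mathbb R^n$ and have locally Lipschitz continuous second derivatives. ■

The plan is to pass, at each iterate, to the least convex form of the problem that is still convex to second order, and to take the step of [7] in that form.

Fix $x\in\Omega$ and write $g_j=\nabla f^j(x)$, $H_j=f^j_{xx}(x)$ and $u_j=\psi(x)-f^j(x)$. For a symmetric matrix $S$, let $S[v]\triangleq\langle v,Sv\rangle$. For $a\in\mathbb R^n$ and $c\in\mathbb R$, define

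$$\pi_a(h)\triangleq\frac{h}{1-\langle a,h\rangle},\qquad \omega_c(z)\triangleq\frac z{1-cz},\qquad F^j(h)\triangleq\omega_c\big(f^j(x+\pi_a(h))-\psi(x)\big). \tag{2.1}$$

Call $c$ *admissible* if $1+cu_j>0$ for all $j$. The quadratic Taylor polynomial of $F^j$ at $0$ is then

$$q^j(h)=-\frac{u_j}{1+cu_j}+\frac{\langle g_j,h\rangle+\frac12S_j[h]}{(1+cu_j)^2}, \tag{2.2}$$

where

$$S_j\triangleq H_j+ag_j^T+g_ja^T+2\gamma_jg_jg_j^T,\qquad \gamma_j\triangleq\frac c{1+cu_j}. \tag{2.3}$$

The forms $S_j$ and $H_j$ agree on $g_j^\perp$, and $\gamma_j$ is strictly increasing in $c$. The pair $(a,c)$ is *convexifying* if $c$ is admissible and every $S_j$ is positive semidefinite.

**Definition 2.1:** The point $x$ is *regular* if

(i) for every $j$, $g_j\ne0$ and $H_j$ is positive definite on $g_j^\perp$;

(ii) the $g_j$ are not all positive multiples of one vector;

(iii) a convexifying pair exists. ■

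For strongly convex functions the pair $(0,0)$ is convexifying, so regularity is a condition on the gradients alone.

**Lemma 2.1:** Suppose Assumption 2.1 holds. The regular points form an open set. At each of them there is exactly one convexifying pair $(a(x),c(x))$ with least $c$. For this pair, $M\triangleq\max_jq^j$ has a unique minimizer $h(x)$, with value $\theta(x)\le0$. The functions $a,c,h,\theta$ are continuous, and $\theta(x)=0$ if and only if $0\in\partial\psi(x)$.

**Proof:** *Openness.* If $(a,c)$ is convexifying and $c'>c$, then by (i) the pair $(a,c')$ makes every $S_j$ positive definite. It therefore remains convexifying at nearby points. Conditions (i) and (ii) are also open.

*Compactness.* Let $x_i\to x$, with $x$ regular, and let $(a_i,c_i)$ be convexifying at $x_i$, with $c_i$ bounded above. Then the $\gamma_j$ are bounded above.

Suppose that $\|a_i\|\to\infty$ and $a_i/\|a_i\|\to\bar a$ along a subsequence. Dividing $S_j\succeq0$ by $\|a_i\|$ gives $\bar ag_j^T+g_j\bar a^T\succeq0$. Each $g_j$ is then a positive multiple of $\bar a$, contrary to (ii). So the $a_i$ are bounded.

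The inequalities $S_j[g_j]\ge0$ now bound the $\gamma_j$ below. Hence $1+c_iu_j=(1-\gamma_ju_j)^{-1}$ stays away from zero. Also $c_i$ is bounded, because it equals $\gamma_j$ when $u_j=0$. A subsequence therefore converges to a convexifying pair at $x$. Taking $x_i\equiv x$ shows that the least $c$ is attained.

*Uniqueness and continuity.* At the least $c$, no $a$ makes every $S_j$ positive definite, since $c$ could then be lowered. Suppose that $a\ne a'$ are both convexifying for this $c$, and put $b=a-a'$. Some $S_j$ has a null vector $v\ne0$ at $(a+a')/2$. This vector is null at both $a$ and $a'$, so

$$b\langle g_j,v\rangle+g_j\langle b,v\rangle=0 .$$

Taking the inner product with $v$ shows that one of the two coefficients vanishes, and hence both do. Thus $v\in g_j^\perp$, which contradicts (i).

The openness argument gives $\limsup c(x_i)\le c(x)$. Together with compactness and uniqueness, this proves that $a$ and $c$ are continuous.

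*The subproblem.* If the convex function $M$ is not coercive, some $v\ne0$ satisfies $S_jv=0$ and $\langle g_j,v\rangle\le0$ for all $j$. By (i), these inequalities are strict and $v$ spans every null space. Replacing $a$ by $a-\varepsilon v$ adds $2\varepsilon\|v\|^2|\langle g_j,v\rangle|$ to $S_j[v]$. For small $\varepsilon>0$ this makes every $S_j$ positive definite, which is impossible. Hence $M$ has a minimizer.

If two minimizers differ by $d$, any $q^j$ that is maximal at their midpoint is constant on the segment between them. Then $S_jd=0$ and $\langle g_j,d\rangle=0$, so $d=0$. Uniqueness and convexity give the continuity of $h$ and $\theta$. Finally, $M(0)=0$ and $\partial M(0)=\partial\psi(x)$. ■

For fixed $c$, finding a convexifying $a$ is a semidefinite feasibility problem. Feasibility is monotone in $c$, so $c(x)$ can be located by bisection.

**Algorithm 2.1.**

*Data:* $x_0\in\Omega$ and $\alpha,\beta\in(0,1)$.

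*Step 0:* Set $i=0$.

*Step 1:* Stop if $x_i$ is not regular. Otherwise compute $a,c,h,\theta$ at $x_i$, and stop if $\theta=0$.

*Step 2:* Find the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that $y=x_i+\pi_a(\lambda h)$ lies in $\Omega$ and the decrease $\delta=\psi(x_i)-\psi(y)$ satisfies

$$\delta>0,\qquad \delta\ge\alpha\lambda|\theta|(1+c\delta). \tag{2.4}$$

*Step 3:* Set $x_{i+1}=y$, increase $i$ by one, and return to Step 1. ■

When $\theta<0$ and $\delta$ is small, (2.4) is the Armijo condition $\max_jF^j(\lambda h)\le\alpha\lambda\theta$. By convexity of $M$ we have $\max_jF^j(\lambda h)\le\lambda\theta+o(\lambda)$, so Step 2 terminates.

**Theorem 2.2:** Under Assumption 2.1, every regular accumulation point $\hat x$ of an infinite sequence generated by Algorithm 2.1 satisfies $0\in\partial\psi(\hat x)$.

**Proof:** If $\theta(\hat x)<0$, some $\hat\lambda=\beta^k$ satisfies (2.4) strictly at $\hat x$. By Lemma 2.1 it does so near $\hat x$. Along the convergent subsequence, then, $\lambda\ge\hat\lambda$, $|\theta|$ stays away from zero, and $c$ is bounded. By (2.4) the decreases $\delta$ stay away from zero. This is impossible, because $\psi(x_i)$ decreases to $\psi(\hat x)$. ■

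**Theorem 2.3:** Let $L$ be a projective diffeomorphism of $\Omega$ onto an open subset of $\mathbb R^n$. Let $\phi$ be a Möbius map that is increasing on an interval containing all values of the $f^j$. If Algorithm 2.1 generates $\{x_i\}$ for **P**, then from $L(x_0)$ it generates $\{L(x_i)\}$ for the problem (1.2).

**Proof:** Tildes refer to the transformed problem at $\tilde x=L(x)$. Every projective map fixing $0$ has a unique factorization $\pi_{\tilde a}\circ A$ with $A$ linear. Hence

$$L(x+\pi_a(h))=\tilde x+\pi_{\tilde a}(Ah),\qquad A=L'(x), \tag{2.5}$$

and $a\mapsto\tilde a$ is a bijection.

Next, write $\phi(\psi(x)+z)=\phi(\psi(x))+\kappa\,\omega_b(z)$ with $\kappa>0$. Associate with $\tilde c$ the number $c=b+\kappa\tilde c$. This correspondence preserves order, and $\omega_{\tilde c}(\kappa\,\omega_b(z))=\kappa\,\omega_c(z)$.

A value lying $\delta\ge0$ below $\psi(x)$ is sent to one lying $\tilde\delta$ below $\phi(\psi(x))$, where

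$$\tilde\delta=\frac{\kappa\delta}{1+b\delta},\qquad 1+\tilde c\tilde\delta=\frac{1+c\delta}{1+b\delta},\qquad 1+b\delta>0. \tag{2.6}$$

So admissibility is preserved, and $\tilde q^j(Ah)=\kappa q^j(h)$. It follows that regular points correspond, as do the least convexifying pairs. Moreover $\tilde h=Ah$ and $\tilde\theta=\kappa\theta$. By (2.5) and (2.6), the two runs try corresponding points and accept the same $\lambda$. ■

**Example 2.1:** Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and take the two functions $\pm t+\|y\|^2$. Every point is regular. For $c<0$, the inequalities $S_1[e_1]\ge0$ and $S_2[e_1]\ge0$ are incompatible, so the least convexifying pair is $(0,0)$. The algorithm finds the solution in one step. By Theorem 2.3 it does the same for every projective and Möbius image of this problem, although such an image is in general neither quadratic nor convex. ■

## 3. QUADRATIC CONVERGENCE (Two or More Active Functions)

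Let $\hat x\in\Omega$ satisfy $0\in\partial\psi(\hat x)$. Let $J$ be its set of active indices and $r=|J|$.

**Assumption 3.1:** We have $r\ge2$. The gradients $\nabla f^j(\hat x)$, $j\in J$, are affinely independent, and $\sum_{j\in J}\hat\mu^j\nabla f^j(\hat x)=0$ for some $\hat\mu^j>0$ with sum one. ■

**Assumption 3.2:** For each $j\in J$, the matrix $f^j_{xx}(\hat x)$ is positive definite on $\nabla f^j(\hat x)^\perp$. ■

Apart from $r\ge2$, these conditions follow from Assumptions 3.1 and 5.1 of [7]. To avoid any hypothesis on the inactive functions, we discard them by an invariant test.

**Algorithm 3.1.** Use Algorithm 2.1 with Step 1 replaced by the following.

*Step 1:* Order the functions by decreasing value at $x_i$, breaking ties by index. For $k=2,\dots,m$, let $\mathbf P_k$ consist of the first $k$ functions, and for $k<m$ let $\delta_k$ be $\psi(x_i)$ minus the next value. Choose the first $k$ for which $x_i$ is regular for $\mathbf P_k$ and the resulting $a,c,h,\theta$ satisfy

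$$k=m\qquad\text{or}\qquad \delta_k>|\theta|(1+c\delta_k). \tag{3.1}$$

Stop if there is no such $k$ or if $\theta=0$. ■

By (3.1), the discarded functions are inactive at $x_i$, so Step 2 still terminates. By (2.6), the test is invariant, so Theorem 2.3 also holds for Algorithm 3.1.

**Theorem 3.1:** Suppose Assumptions 2.1, 3.1 and 3.2 hold. There is a constant $K$ such that, from every $x_i\ne\hat x$ sufficiently near $\hat x$, Algorithm 3.1 accepts $\lambda=1$ and

$$\|x_{i+1}-\hat x\|\le K\|x_i-\hat x\|^2. \tag{3.2}$$

**Proof:** (i) We first show that the functions in $J$ are selected. By Assumption 3.1, $\hat\mu$ is the only linear dependence among the active gradients, up to scale. Hence every proper subset of them is linearly independent. In particular, none is zero and none is a positive multiple of another.

For any subfamily of $J$ with at least two members, all $u_j$ vanish at $\hat x$, and Assumption 3.2 shows that $(0,c)$ is convexifying for large $c$. So $\hat x$ is regular for the subfamily. By Lemma 2.1, $\theta(\hat x)<0$ for a proper subfamily and $\theta(\hat x)=0$ for $J$ itself.

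As $x\to\hat x$, we have $\delta_k\to0$ for $k<r$, while $\delta_r$ has a positive limit if $r<m$. Thus (3.1) selects $k=r$. From now on all indices lie in $J$, and all constants are independent of $x$ near $\hat x$.

(ii) Define $\hat h$ by $x+\pi_a(\hat h)=\hat x$, and put $e=\|\hat h\|$. Since $a$ and $c$ are continuous, $e/\|x-\hat x\|\to1$, and the $F^j$ have uniformly Lipschitz Hessians on a fixed ball about $0$.

The numbers $F^j(\hat h)$ have a common value $F^*$. The vectors $p_j\triangleq\nabla F^j(\hat h)$ are the images of the $\nabla f^j(\hat x)$ under a single linear map, which tends to the identity. Hence $\sum_j\hat\mu^jp_j=0$.

Let $B_j$ be the Hessian of $q^j$, and let $\sigma(d)=\max_j|\langle p_j,d\rangle|$. The preceding relation gives $\max_j\langle p_j,d\rangle\ge(\min_j\hat\mu^j)\,\sigma(d)$. Assumption 3.2 gives $B_j[d]\ge2\eta\|d\|^2-C\sigma(d)^2$ for some $\eta,C>0$. Consequently, for some $\rho>0$,

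$$\max_j\big\{\langle p_j,d\rangle+\tfrac12B_j[d]\big\}\ge\eta\|d\|^2\qquad\text{whenever }\|d\|\le\rho. \tag{3.3}$$

(iii) By Taylor's theorem, $q^j(\hat h)=F^*+\varepsilon_j$ with $\varepsilon_j=O(e^3)$, and $\nabla q^j(\hat h)=p_j+O(e^2)$. Affine independence provides a vector $w=O(e^3)$ such that $\varepsilon_j+\langle p_j,w\rangle$ does not depend on $j$.

At $\bar h=\hat h+w$, the values $q^j(\bar h)$ therefore agree to within $O(e^5)$, and $\nabla q^j(\bar h)=p_j+O(e^2)$. By (3.3), after enlarging $C$,

$$M(\bar h+d)-M(\bar h)\ge\eta\|d\|^2-Ce^2\|d\|-Ce^5\qquad\text{whenever }\|d\|\le\rho. \tag{3.4}$$

Since $h(x)\to0$, we may take $d=h(x)-\bar h$. The left side is then nonpositive, so $d=O(e^2)$. Hence $x+\pi_a(h(x))-\hat x=O(e^2)$.

(iv) Taking $d=-\bar h$ in (3.4) gives $\theta\le M(\bar h)\le-\eta e^2/2$ for small $e$. Since $h(x)=O(e)$,

$$\max_jF^j(h(x))\le\theta+O(e^3)\le\alpha\theta .$$

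The discarded functions remain inactive at the trial point, so the unit step is accepted. ■

## 4. LIMITS OF INVARIANCE (Methods of Any Order)

We now make the class of competing methods precise. Fix an integer $p\ge1$. The *datum* at $x$ consists of $x$ and the derivatives of orders $0,\dots,p$ of all the $f^j$ at $x$.

**Definition 4.1:** A *method of order $p$* is a rule, not necessarily defined everywhere, that assigns a point $x_{k+1}$ to the list of data at $x_0,\dots,x_k$. If the rule is undefined, we regard the last point as repeated forever. The method *stalls* at $x_0$ if all its points equal $x_0$. ■

Trial points of a line search count as points of the method.

**Definition 4.2:** Let $L$ be a $C^\infty$ diffeomorphism defined on an open set $U$, and let $\phi$ be an increasing $C^\infty$ diffeomorphism defined on an open interval $I$. The pair $(L,\phi)$ is a *symmetry* of the method if the following holds for it and for its inverse. Whenever a list has its points in $U$ and its values in $I$, and the rule assigns to it a point $x_+\in U$, the rule assigns $L(x_+)$ to the list transformed by (1.2). ■

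**Assumption 4.1:** Every pair consisting of an invertible affine $L$ and an increasing affine $\phi$ is a symmetry. ■

Symmetries can be inverted, restricted and composed. Let $\Gamma_x$ be the set of $L$ such that $(L,\mathrm{id})$ is a symmetry, and let $\Gamma_w$ be the set of $\phi$ such that $(\mathrm{id},\phi)$ is one. The domain of "id" does not matter, because conjugation by affine maps makes it arbitrarily large.

Given a symmetry and points of $U$ and $I$, we can compose with affine pairs to move these points to the origin and arrange that

$$L(x)=x+Q(x)+O(\|x\|^3),\qquad \phi(w)=w+O(w^2), \tag{4.1}$$

where $Q$ is homogeneous quadratic. We call this *normalizing* at those points. For a map $T$ and $\lambda>0$, write $T^{(\lambda)}(x)=T(\lambda x)/\lambda$.

**Lemma 4.1:** Under Assumption 4.1, a normalized symmetry satisfies $L^{(2)}\circ L^{-1}\in\Gamma_x$ and $\phi^{(2)}\circ\phi^{-1}\in\Gamma_w$. These two maps have the same quadratic terms as $L$ and $\phi$.

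**Proof:** Both $(L^{(2)},\phi)$ and $(L,\phi^{(2)})$ are symmetries. Compose each with $(L,\phi)^{-1}$. Quadratic terms add under composition of normalized maps, and the rescaling doubles them. ■

We also need the usual commutator formula. Let $T=\mathrm{id}+P+\cdots$ and $T'=\mathrm{id}+P'+\cdots$, where $P$ and $P'$ are homogeneous of degrees $d,d'\ge2$. Taylor expansion gives

$$T\circ T'\circ(T'\circ T)^{-1}=\mathrm{id}+[P,P']+O(\|x\|^{d+d'}),\qquad [P,P']\triangleq DP\cdot P'-DP'\cdot P. \tag{4.2}$$

**Theorem 4.2:** Suppose that a method of order $p$ satisfies Assumption 4.1 and has a symmetry $(L,\phi)$ with $U$ connected and $L$ not projective. Then it stalls at every starting point of every problem.

**Proof:** For $n\ge2$, a diffeomorphism of a connected open set that maps line segments to line segments is projective; see [10]. If $Q(v)$ were parallel to $v$ for all $v$ and at all normalization points, the image of every segment would have zero curvature. So we can normalize at a point, and choose a basis, such that $Q(e_2)=e_1$.

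Let $\mathfrak g_d$ be the linear span of the homogeneous maps $P$ of degree $d$ for which $\Gamma_x$ contains a map $\mathrm{id}+P+O(\|x\|^{d+1})$. This space is invariant under linear conjugation. By (4.2), $[\mathfrak g_d,\mathfrak g_{d'}]\subset\mathfrak g_{d+d'-1}$. By Lemma 4.1, $Q\in\mathfrak g_2$.

In the following computation, $\xi_1,\xi_2$ denote the first two coordinates of $x$. With $A=\operatorname{diag}(\varepsilon,1,\varepsilon,\dots,\varepsilon)$, the map $\varepsilon A^{-1}Q(Ax)$ tends to $\xi_2^2e_1$ as $\varepsilon\to0$. Hence $\xi_2^2e_1\in\mathfrak g_2$.

By conjugation, $(\xi_2+\tau\xi_1)^2(e_1-\tau e_2)\in\mathfrak g_2$ for all $\tau$. The coefficient of $\tau$ is

$$R=2\xi_1\xi_2e_1-\xi_2^2e_2,$$

so $R\in\mathfrak g_2$. Since

$$[R,\ \xi_2^de_1]=(d+2)\,\xi_2^{d+1}e_1, \tag{4.3}$$

induction gives $\mathfrak g_d\ne\{0\}$ for every $d\ge2$. Therefore some $T\in\Gamma_x$ agrees with the identity to order $p$ at $0$, but moves a point $z\ne0$ of its domain.

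Translate the starting point to $0$. Suppose that the rule assigns a point $x_+\ne0$ to a list consisting of copies of the datum at $0$. Choose an invertible linear $A$ with $Ax_+=z$. The map $A^{-1}TA\in\Gamma_x$ leaves the list unchanged and moves $x_+$. This contradicts Definition 4.2. ■

A change of values does not act on points, so it requires a different argument. We first show that a single non-Möbius symmetry forces the method to ignore everything about the scale of values except its order.

**Lemma 4.3:** Suppose that Assumption 4.1 holds and that some symmetry has $\phi$ not Möbius. Let $w_1<\dots<w_N$. Prescribe Taylor polynomials of degree $p$ at these points, with strictly increasing values and positive first derivatives. Then some $\chi\in\Gamma_w$ has exactly these Taylor polynomials.

**Proof:** (i) We claim that, for every $d\ge2$, $\Gamma_w$ contains a map $w+bw^d+O(w^{d+1})$ with $b\ne0$.

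The Schwarzian derivative $\mathcal S\phi=\phi'''/\phi'-\frac32(\phi''/\phi')^2$ vanishes identically only for Möbius maps. We can therefore normalize at a point where both $\mathcal S\phi$ and $\phi''$ are nonzero. For normalized maps, the second derivative and the Schwarzian at $0$ add under composition. Rescaling by $\lambda$ multiplies them by $\lambda$ and $\lambda^2$, respectively.

Hence $\chi=\phi^{(2)}\circ\phi^{-1}\in\Gamma_w$ has both quantities nonzero, which settles $d=2$. The map $\chi\circ\chi\circ(\chi^{(2)})^{-1}$ has second derivative $0$ and Schwarzian $-2\mathcal S\chi(0)\ne0$, which settles $d=3$. The other cases follow from (4.2), because $[w^d,w^2]=(d-2)w^{d+1}$.

(ii) The tuples of Taylor polynomials allowed in the statement form a convex open set $X\subset\mathbb R^{N(p+1)}$. The maps in $\Gamma_w$ act on $X$ by composition, wherever they are defined. One point of $X$ comes from the identity map. Since $X$ is connected, it suffices to show that every orbit is open.

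Take a point of $X$ with values $z_1<\dots<z_N$. Let $\chi\in\Gamma_w$ be normalized and let $\lambda>0$ be small. For small $|\tau|$, the maps

$$w\longmapsto\lambda^{-1}\chi^{-1}\big(\chi(\lambda w)+\lambda\tau\big) \tag{4.4}$$

belong to $\Gamma_w$ and are defined on $[z_1,z_N]$. Their velocity at $\tau=0$ is $v(w)=1/\chi'(\lambda w)$. The induced tangent vector to $X$ is the image of $\big(v^{(l)}(z_i)\big)_{i\le N,\,0\le l\le p}$ under a fixed invertible linear map.

If these tangent vectors do not span, some nonzero functional

$$\Lambda(v)=\sum_{i,l}b_{il}\,v^{(l)}(z_i)$$

annihilates all the velocities. By Hermite interpolation, there is a least $d\ge0$ with $\Lambda(w^d)\ne0$. By (i), or by taking $\chi=\mathrm{id}$ if $d=0$, we can choose $\chi$ so that $1/\chi'$ has a nonzero Taylor coefficient $b$ of degree $d$. Then

$$\Lambda(v)=b\lambda^d\Lambda(w^d)+O(\lambda^{d+1})\ne0$$

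for small $\lambda$, a contradiction.

So the tangent vectors span. Composing finitely many families (4.4) and applying the inverse function theorem shows that the orbit is open. ■

Given functions $f^1,\dots,f^m$ of class $C^p$ on $\mathbb R^n$, with $m\ge2$, let $\mathbf P(s)$ be the problem in which $f^1$ is replaced by $f^1+s$.

**Theorem 4.4:** Suppose that a method of order $p$ satisfies Assumption 4.1 and has a symmetry with $\phi$ not Möbius. Fix the functions and $x_0$. For all $s$ in a dense $G_\delta$ subset of $\mathbb R$, the points generated for $\mathbf P(s)$ satisfy

$$\limsup_{k\to\infty}\ \big|f^1(x_k)+s-f^2(x_k)\big|^{1/k}\ \ge\ 4^{-(m+1)}. \tag{4.5}$$

**Proof:** Let $I_{-1}$ be any bounded open interval, of length $\ell$. We construct nested open intervals $I_k$, of lengths $\ell_k$, on which the following hold:

(a) the points $x_0,\dots,x_k$ do not depend on $s$;

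(b) $s\ne z-y$ for all $y\in Y\triangleq\{f^1(x_i):i\le k\}$ and $z\in Z\triangleq\{f^j(x_i):j\ge2,\ i\le k\}$;

(c) $|f^1(x_k)+s-f^2(x_k)|\ge\ell_k$.

Suppose that (a) and (b) hold on $I_{k-1}$, and let $s,s'\in I_{k-1}$. The sets $Y+s$ and $Y+s'$ are interleaved with $Z$ in the same way. By Lemma 4.3, some $\chi\in\Gamma_w$ agrees to order $p$ with translation by $s'-s$ at the points of $Y+s$, and with the identity at the points of $Z$. It carries the list of data for $\mathbf P(s)$ to that for $\mathbf P(s')$. Hence $x_k$ is constant on $I_{k-1}$.

Insert the $m$ new values into $Y$ and $Z$ one at a time. After each insertion, cut the current interval at the new differences $z-y$ and keep a longest open piece. After the last insertion, keep the middle third and call it $I_k$. This gives (b). It also gives (c), because $f^2(x_k)-f^1(x_k)$ is one of the differences.

It remains to estimate $\ell_k$. For a finite set $W\subset\mathbb R$ and $t>0$, let $V(W,t)$ be the measure of $W+[0,t]$ divided by $t$. For nonempty $W$,

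$$V(W,t)=1+\sum_{\text{gaps }g\text{ of }W}\min\{1,g/t\}\le|W|. \tag{4.6}$$

This quantity does not decrease when $W$ grows or $t$ shrinks.

Suppose that an insertion into $Y$ shortens the interval from $t$ to $t'=t/G$. The pieces other than the two end pieces correspond to gaps of $Z$. Each has length at most $t'$, and their total length is at least $t-2t'$. Hence

$$V(Z,t')-V(Z,t)\ge(t-2t')\Big(\frac1{t'}-\frac1t\Big)\ge G-3. \tag{4.7}$$

The same holds with $Y$ and $Z$ exchanged.

Through step $k$ there are $N=m(k+1)$ insertions, and $V(Y,t)+V(Z,t)\le N$ throughout. Summing (4.7) gives $\sum G\le4N$. The arithmetic-geometric mean inequality then gives $\prod G\le4^N$. Including the middle thirds,

$$\ell_k\ge\ell\,(3\cdot4^m)^{-(k+1)}. \tag{4.8}$$

For large $k$ this exceeds $4^{-(m+1)k}$.

For each $K$, consider the set of $s$ such that $|f^1(x_k)+s-f^2(x_k)|>4^{-(m+1)k}$ for some $k\ge K$. We have shown that its interior meets every interval. Intersecting these interiors over $K$ and applying Baire's theorem completes the proof. ■

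## 5. LIMITS OF INVARIANCE (Smooth Points)

Second-order data can determine a projective scaling only when the functions differ sufficiently from one another.

**Theorem 5.1:** Suppose that a method of order $2$ satisfies Assumption 4.1 and has a symmetry $(L,\phi)$ with $U$ connected. Suppose that at $x_0$ all the $f^j$ have the same nonzero gradient and the same positive definite Hessian. Then the method stalls at $x_0$ in each of the following cases:

(a) $L$ is not affine;

(b) $\phi$ is not Möbius;

(c) $\phi$ is not affine, and the values $f^j(x_0)$ are equal.

**Proof:** After affine changes, $x_0=0$ and, with $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$,

$$f^j(t,y)=w_j+t+\tfrac12(t^2+\|y\|^2)+o(\|x\|^2). \tag{5.1}$$

The next point must be fixed by every symmetry that preserves this datum and is defined at that point. We show that only $0$ qualifies.

(a) By Theorem 4.2 we may assume that $L$ is projective. Its normalized form is $\pi_b$ for some $b\ne0$. Lemma 4.1 places $\pi_{2b}\circ\pi_{-b}=\pi_b$, restricted to some ball, in $\Gamma_x$. Conjugating by multiples of orthogonal maps gives every $\pi_a$, on a ball whose radius tends to infinity as $a\to0$.

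For $v\in\mathbb R^{n-1}$, compose the shear $(t,y)\mapsto(t,y+tv)$ with $\pi_a$, where $a=(\|v\|^2/2,-v)$. The result is

$$T_v(t,y)=\frac{(t,\ y+tv)}{1+\langle v,y\rangle+t\|v\|^2/2}. \tag{5.2}$$

It belongs to $\Gamma_x$ and, for small $v$, is defined at any given point. Substitution shows that $f^j\circ T_v$ again has the expansion (5.1).

Suppose that $(t,y)$ is fixed by $T_v$ for all small $v$. If $t\ne0$, the denominator must equal $1$, so $tv=0$, which is false for $v\ne0$. If $t=0$ and $y\ne0$, then $\langle v,y\rangle=0$ for all small $v$, which is also false. Hence $(t,y)=0$.

(b), (c) There is a $\chi\in\Gamma_w$ such that

$$\chi(w_j+z)=w_j+\tfrac14z-\tfrac3{32}z^2+O(z^3)\qquad\text{for all }j. \tag{5.3}$$

In case (b) this follows from Lemma 4.3. In case (c), normalize at a point where $\phi''\ne0$. Lemma 4.1, rescaling and inversion give normalized maps in $\Gamma_w$ with any prescribed quadratic coefficient. Composition with affine maps then gives (5.3).

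The functions $\chi(f^j(4t,2y))$ again have the expansion (5.1). The only fixed point of $(t,y)\mapsto(4t,2y)$ is $0$. ■

**Corollary 5.2:** There is a strongly convex problem with $m=r=2$, whose solution satisfies Assumptions 3.1 and 3.2, with the following property. Every method of order $2$ that satisfies Assumption 4.1 and has a non-affine symmetry with $U$ connected stalls at all starting points outside a bounded set.

**Proof:** Take the functions $\|x\|^2\pm\zeta(x)$, where $\zeta$ is smooth with compact support, $\zeta(0)=0$, $\nabla\zeta(0)\ne0$ and $\|\zeta_{xx}\|\le1$. The solution is $0$. Apply Theorem 5.1 outside the support of $\zeta$. ■

Thus no enlargement of the affine group preserves the global convergence proved in Theorem 2.3 of [7]. Locally, however, an inactive function can supply a scale for the values.

**Proposition 5.3:** Let $m\ge2$. At $x$, let $g$ and $H$ be the gradient and Hessian of the largest function, and let $u$ be the difference between the two largest values. When $u>0$ and the inverse exists, set

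$$x_+=x-\Big(H-\frac2u\,gg^T\Big)^{-1}g. \tag{5.4}$$

This method is invariant under affine $L$ and Möbius $\phi$. Under Assumption 2.1, it converges locally Q-quadratically to any solution at which exactly one function is active and that function has a positive definite Hessian.

**Proof:** Let $f$ be the largest function at $x$, and let the constant $z$ be the second largest value at $x$. Then (5.4) is the Newton step for $-1/(f-z)$. For Möbius $\phi$, the quantity $-1/(\phi(w)-\phi(z))$ is an increasing affine function of $-1/(w-z)$. This proves invariance.

Near the solution $\hat x$, the gap $u$ stays away from zero. So (5.4) is the Newton step for $f$ with its Hessian perturbed by $O(\|x-\hat x\|^2)$, which converges quadratically. ■

## 6. THE CLASSIFICATION

Let $1\le r\le\min\{m,n+1\}$. Denote by $\mathcal P(m,r)$ the class of problems with $m$ smooth strongly convex functions on $\mathbb R^n$ whose solution has exactly $r$ active functions, with affinely independent gradients and positive multipliers.

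A method is *locally superlinearly convergent* on this class if, for each problem in it, $\|x_k-\hat x\|^{1/k}\to0$ from all starting points sufficiently near the solution $\hat x$.

**Theorem 6.1:** Let $n\ge2$.

(i) Suppose that a method of order $2$ satisfies Assumption 4.1 and is locally superlinearly convergent on $\mathcal P(m,r)$. Then each of its symmetries with connected domain has the form given in the table of Section 1. For $r\ge2$, the same conclusion holds for methods of any finite order.

(ii) For each line of the table, there is a method of order $2$, using only the current datum, that has all the listed symmetries and converges locally Q-quadratically on $\mathcal P(m,r)$.

**Proof:** (i) For $r=1$, apply Theorem 5.1 to $f^j(x)=\frac12\|x\|^2-(j-1)$. A symmetry outside the table makes the method stall at every $x_0\ne0$.

For $r\ge2$, Theorem 4.2 shows that $L$ is projective. Suppose that $\phi$ is not Möbius. Take a problem in $\mathcal P(m,r)$, numbered so that $f^1$ and $f^2$ are active. By the implicit function theorem applied to the optimality conditions, $\mathbf P(s)$ lies in $\mathcal P(m,r)$ for small $s$ and has the same active set.

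By Theorem 4.4 and Baire's theorem, there is such an $s$ for which (4.5) holds from every point of a countable dense set. Both $f^1+s$ and $f^2$ are active at the solution $\hat x$ of $\mathbf P(s)$. So any sequence converging to $\hat x$ satisfies

$$|f^1(x_k)+s-f^2(x_k)|=O(\|x_k-\hat x\|).$$

Hence superlinear convergence fails from starting points arbitrarily near $\hat x$.

(ii) For $m=1$, use Newton's method. For $m\ge2$ and $r=1$, use Proposition 5.3. For $r\ge2$, use Algorithm 3.1 with unit steps, leaving the rule undefined when Step 1 selects no $k$ or the new point is at infinity. Its invariance follows from (2.5) and (2.6), and its convergence from Theorem 3.1. ■
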